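\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\tP}{\tilde P}
\newcommand{\tg}{\tilde\gamma}

\title{Zero-Inflated Gaussian Copulas with Unknown Marginals\\
Are Identifiable Exactly When No Dimension Is Isolated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-inflated Gaussian model generates each coordinate of a sparse vector from two latent Gaussian variables, one for its value and one for its mask. Faust, Nitzsche and Becker proved that it is identifiable if the values have Gaussian marginals and every value is uncorrelated with its own mask (ICIN). We remove both assumptions at once. The marginals may be arbitrary and unknown, continuous or discrete, provided each has more than an absolute number of support points. For every positive definite latent correlation matrix we determine all parameters that produce the same observed law. The only ambiguity is the value--mask correlation of a dimension that is independent of all the others. No auxiliary quantile, instrument or fully observed variable is needed. A pairwise rank-based estimator recovers the latent matrix at a polynomial rate whenever the model is identifiable, and at the optimal entrywise rate $\sqrt{\log d/n}$ under an explicit generic condition. Some such condition is needed: near any model in which a mask depends on the other dimensions only through its own value, no estimator is uniformly faster than $n^{-1/6}$.
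\end{abstract}

\section{Introduction}

A distribution over sparse vectors has to describe which coordinates are nonzero, what values they take, and how the two interact. The zero-inflated Gaussian (ZIG) model of Faust, Nitzsche and Becker \cite{FNB} does so with a value-latent $V_i$ and a mask-latent $M_i$ for each dimension, all jointly Gaussian. They use it in an estimation-of-distribution algorithm, which fits it repeatedly to selected candidate solutions. Their main theoretical result is that the latent parameters are identifiable under itemwise conditional independence (ICIN), which in this model means
\[
\gamma_i:=\corr(V_i,M_i)=0\quad\text{for all }i.
\]
They also state that ICIN is necessary, and they leave non-Gaussian marginals to future work.

This paper studies the model with \emph{neither ICIN nor Gaussian marginals}. Dropping ICIN alone is harmless for a classical reason: $\gamma_i\neq0$ skews the nonzero values, and the skewness reveals $\gamma_i$. That argument is lost when the marginal is unknown, because every law of the nonzero values is then compatible with every $\gamma_i$. The closest earlier results therefore use outside information, either known quantiles \cite{FRK} or an instrument \cite{CFL}. We show that any dependence between dimensions is enough.

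\paragraph{Contributions.}
\begin{itemize}
\item We determine the identified set of the model with unknown marginals (Theorem~\ref{thm:id}). All correlations across dimensions are identified. The correlation $\gamma_i$ is identified if and only if dimension $i$ depends on some other dimension, and then so is its marginal before masking. The statement has no exceptional set of correlation matrices. It covers continuous marginals, unbounded counts, and ordinal marginals with sufficiently many levels.
\item We give a rank-based estimator with a finite-sample bound that is uniform over continuous marginals and logarithmic in the dimension (Theorem~\ref{thm:upper}). Its rate is optimal under an explicit generic condition.
\item We show that the parametric rate fails near every model with a self-masking dimension (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:background} discusses earlier work and Section~\ref{sec:model} defines the model. Sections~\ref{sec:id} and~\ref{sec:est} state the results on identifiability and estimation, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendices~\ref{app:tools}--\ref{app:est}.

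\section{Background and Related Work}
\label{sec:background}

\subsection{Selection models with Gaussian marginals}

One ZIG dimension without ICIN is Heckman's selection model \cite{Heckman} with no covariates. Normal outcomes with probit selection are identifiable. Miao, Ding and Geng \cite{MDG} prove results of this kind by comparing tails, and we borrow that strategy. Singular information and the rate $n^{-1/6}$ near zero correlation are also known \cite{RCBR}, and Song \cite{Song} recently obtained sharp minimax rates for regression slopes under weak selection. These results rest on a parametric outcome law.

\subsection{Copula models with unknown marginals}

Latent Gaussian copulas can be estimated from ranks for mixed data \cite{Hoff,FLNZ} and for zero-inflated data \cite{YCG}. These models have one latent variable per dimension, so $\gamma_i$ is not a free parameter in them.

The model studied here is, up to the coding of missing entries, that of Feldman, Reiter and Kowal \cite{FRK}. Their Theorem~2 gives posterior consistency for the latent correlation matrix when the endpoints and at least one interior quantile of each unmasked marginal are known. This information takes the place of the conditional independence assumption of Sadinle and Reiter \cite{SR}, from which ICIN gets its name. Theorem~\ref{thm:id} shows that, for rich enough marginals, identification needs such information only at isolated dimensions.

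Arellano and Bonhomme \cite{AB} and Chernozhukov, Fern\'andez-Val and Luo \cite{CFL} identify nonparametric marginals under selection. They allow more general dependence than we do, but need an instrument that shifts selection and is independent of the outcome. Kim and Lee \cite{KL} avoid the instrument in a linear outcome model by exploiting nonlinear selection on observed covariates. In our setting every variable is masked and no correlation is assumed to vanish.

\section{The Zero-Inflated Gaussian Copula Model}
\label{sec:model}

Let $d\ge2$ and $(V_1,\dots,V_d,M_1,\dots,M_d)\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix. We observe
\[
X_i=\begin{cases}0,&M_i<\tau_i,\\ g_i(V_i),&M_i\ge\tau_i.\end{cases}
\]
Here $\tau_i\in\R$, and $g_i$ is an unknown nondecreasing function with $P(g_i(V_i)=0)=0$. Functions that agree almost everywhere are not distinguished. The ZIG model is the case $g_i(v)=\mu_i+\sigma_iv$ with $\sigma_i>0$.

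Write $p_i=P(X_i\ne0)=1-\Phi(\tau_i)$. The \emph{active law} $\nu_i$ is the law of $X_i$ given $X_i\neq0$. Let $S_i(x)=\nu_i((x,\infty))$, and let $Q_i$ be the quantile function of $\nu_i$. For a standard Gaussian pair $(V,M)$ with correlation $\gamma$, put
\[
H_{\gamma,\tau}(v)=P(V>v\mid M\ge\tau).
\]
This is a decreasing analytic diffeomorphism from $\R$ onto $(0,1)$. Given $X_i\ne0$, the variable $H_{\gamma_i,\tau_i}(V_i)$ is uniform, so
\begin{equation}\label{eq:g}
g_i=Q_i\circ(1-H_{\gamma_i,\tau_i})\quad\text{almost everywhere.}
\end{equation}
We may therefore parametrize the model by $(\tau,\Sigma,\nu)$. The parameters $\tau$ and $\nu$ are read off the observed marginals.

\paragraph{Pairs.}
For an ordered pair $(i,j)$ write $(V,M,W,N)=(V_i,M_i,V_j,M_j)$ and $(\tau,t)=(\tau_i,\tau_j)$, and set
\[
\gamma=\gamma_i,\quad\gamma'=\gamma_j,\quad r=\corr(M,N),\quad a=\corr(V,N),\quad b=\corr(W,M),\quad\rho=\corr(V,W).
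\]
These eight numbers form the \emph{pair parameter} $\theta$, which ranges over an open convex set. We call $(r,a,b,\rho)$ the \emph{cross block}. With $H^{-1}(1)=-\infty$ and $H^{-1}(0)=\infty$, define on $[0,1]^2$
\[
C_\theta(u,u')=P\big(V>H_{\gamma,\tau}^{-1}(u),\ W>H_{\gamma',t}^{-1}(u'),\ M\ge\tau,\ N\ge t\big).
\]
This function is $1$-Lipschitz in each argument. Since $\{g_i>x\}$ is a half-line,
\begin{equation}\label{eq:obs}
G_{ij}(x,x'):=P(X_i>x,\ X_j>x',\ X_iX_j\ne0)=C_\theta(S_i(x),S_j(x'))
\end{equation}
for all $x,x'\in[-\infty,\infty)$.

\section{Identifiability without the ICIN Assumption}
\label{sec:id}

Call dimension $i$ \emph{isolated} if $(V_i,M_i)$ is independent of the latents of all other dimensions. At such a dimension $\gamma_i$ can be changed freely, since \eqref{eq:g} supplies a function $g_i$ that restores the active law. The main theorem says that nothing else can be changed.

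\begin{theorem}\label{thm:id}
There is an absolute constant $K$ with the following property. Let $(\tau,\Sigma,\nu)$ be a model in which the support of every $\nu_i$ has more than $K$ points. A model $(\tilde\tau,\tilde\Sigma,\tilde\nu)$ gives the same law of $X$ if and only if $\tilde\tau=\tau$, $\tilde\nu=\nu$, and $\tilde\Sigma$ agrees with $\Sigma$ except possibly in the correlations $\gamma_i$ of isolated dimensions.

In particular, $\gamma_i$ and $g_i$ are identified at every non-isolated dimension, and the identified set of $\gamma_i$ at an isolated dimension is $(-1,1)$. Dimension $i$ is isolated if and only if $X_i$ is independent of $X_j$ for each $j\ne i$.
\end{theorem}

By the last sentence, the condition for identifiability is a property of the observed law. The central step of the proof is Proposition~\ref{prop:mask}: the ranks of $X_i$ and a single dependent indicator $\mathbf 1\{X_j\neq0\}$ already determine $\gamma_i$.

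The support condition cannot be omitted. If $d=2$ and both active laws have two points, then, given the marginals, the observed law is determined by the four values of $C_\theta$ in Lemma~\ref{lem:tri}. By that lemma and the inverse function theorem, these values can be held fixed while $(\gamma_1,\gamma_2)$ ranges over an open set.

For Gaussian marginals even the isolated dimensions are identified. This is essentially classical \cite{Heckman,MDG}, and we record it to settle the role of ICIN.

\begin{corollary}\label{cor:zig}
In the ZIG model, $(\mu,\sigma,\tau,\Sigma)$ is identifiable over all positive definite $\Sigma$.
\end{corollary}

Thus ICIN is not necessary, and it does restrict the family of ZIG laws. The necessity argument in \cite[Appendix~B]{FNB} matches the mean and variance of the nonzero values, which does not make the laws equal. Appendix~\ref{app:id} proves the theorem and the corollary.

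\section{Estimation of Model Parameters}
\label{sec:est}

We observe $n$ independent copies of $X$. Fix $\delta,\eta\in(0,1/2)$. Let $\Theta_\delta$ be the compact set of pair parameters whose activation probabilities $p(\theta),p'(\theta)$ lie in $[\delta,1-\delta]$ and whose $4\times4$ correlation matrix has all eigenvalues at least $\delta$.

\subsection{Estimating the marginal parameters}

Let $\hat p_i$, $\hat S_i$ and $\hat G_{ij}$ be the empirical versions of $p_i$, $S_i$ and $G_{ij}$, with $\hat S_i=0$ if $\hat p_i=0$. The first two estimate $\tau_i$ and $\nu_i$ without reference to $\Sigma$.

\subsection{Estimating the correlation matrix}

Guided by \eqref{eq:obs}, we measure the fit of a pair parameter by
\[
\Delta_{ij}(\theta)=|p(\theta)-\hat p_i|+|p'(\theta)-\hat p_j|
+\sup_{x,x'\in[-\infty,\infty)}\big|\hat G_{ij}(x,x')-C_\theta(\hat S_i(x),\hat S_j(x'))\big|.
\]
This depends only on the zero pattern and the ranks of the nonzero values. The estimator has two stages:
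\begin{align*}
\hat\gamma_i&\in\arg\min_{z\in[-1,1]}\ \max_{j\ne i}\ \min_{\theta\in\Theta_\delta}\big\{\Delta_{ij}(\theta)+|\gamma(\theta)-z|\big\},\\
\hat\theta_{ij}&\in\arg\min_{\theta\in\Theta_\delta}\big\{\Delta_{ij}(\theta)+|\gamma(\theta)-\hat\gamma_i|+|\gamma'(\theta)-\hat\gamma_j|\big\}\qquad(i<j).
\end{align*}
The matrix $\hat\Sigma$ is assembled from the $\hat\gamma_i$ and the cross blocks of the $\hat\theta_{ij}$. The first stage does not need to know which partner $j$ is informative. If a valid correlation matrix is wanted, projecting $\hat\Sigma$ in the entrywise maximum norm at most doubles its error.

\subsection{Error bounds}

We use the following conditions.
\begin{itemize}
\item[(A1)] Every pair parameter lies in $\Theta_\delta$. The range of every $S_i$ contains $K$ points of $[\eta,1-\eta]$ at mutual distance at least $\eta$.
\item[(A2)] For every $i$ there is a $j$ such that the pair $(i,j)$ has $\max(|r|,|a|,|b|,|\rho|)\ge\delta$.
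\item[(A3)] For every $i$ there is a $j$ such that the pair $(i,j)$ has $|r-\gamma a|\ge\delta$ and $\max(|\gamma|,|a|)\ge\delta$.
\end{itemize}
All continuous marginals satisfy the second part of (A1) with $\eta=1/(K+1)$. Every identifiable model in Theorem~\ref{thm:id} satisfies (A1) and (A2) for some $\delta,\eta$. Condition (A3) holds for some $\delta$ whenever $\Sigma$ lies outside a proper algebraic set.

\begin{theorem}\label{thm:upper}
Assume (A1), and assume (A2) or (A3). There are $C_0,\kappa>0$, depending only on $\delta$ and $\eta$, such that for every $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\[
\|\hat\Sigma-\Sigma\|_{\max}\le C_0\Big(\frac{\log(d/\zeta)}{n}\Big)^{\kappa}.
\]
Under (A3) one can take $\kappa=1/2$.
\end{theorem}

The rate under (A3) is minimax optimal for small $\delta$, even $d$ and $\log d\le n$. To see this, take $d/2$ independent copies of a ZIG pair that satisfies the conditions with $2\delta$ in place of $\delta$. Form $d$ alternatives by raising one $\gamma_i$ by $\epsilon$. Each has Kullback--Leibler divergence $O(n\epsilon^2)$ from the base model, even if the latents are observed. Fano's method \cite[Theorem~2.5]{Tsybakov} then gives a lower bound of order $\sqrt{\log d/n}$.

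Identifiability alone does not give this rate. Call dimension $i$ \emph{self-masking} if, given $V_i$, the mask-latent $M_i$ is independent of the latents of all other dimensions.

\begin{theorem}\label{thm:lower}
Let dimension $i$ of $(\tau,\Sigma,\nu)$ be self-masking. Let $P_\epsilon$ be the law of $X$ when $\gamma_i$ is replaced by $\gamma_i+\epsilon$, with $\tau$, $\nu$ and the rest of $\Sigma$ fixed. Then the Hellinger distance between $P_\epsilon$ and $P_{-\epsilon}$ is $O(|\epsilon|^3)$. Hence there is a $c>0$ such that, for large $n$ and $\epsilon=cn^{-1/6}$, every estimator of $\gamma_i$ errs by at least $\epsilon$ with probability at least $1/4$ under one of these two laws.
\end{theorem}

Unlike the classical singularity at zero correlation \cite{RCBR}, this one occurs at every value of $\gamma_i$. Both theorems are proved in Appendix~\ref{app:est}.

\subsection{Computational complexity}

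The estimator involves $O(d^2)$ functions of eight variables. On $\Theta_\delta$, the law of $(V,M-\tau,W,N-t)$ is Lipschitz in $\theta$ for total variation. Hence $C_\theta$ and $\Delta_{ij}$ are uniformly Lipschitz in $\theta$. Searching a grid of mesh $n^{-1/2}$ changes each minimum by $O(n^{-1/2})$, which affects only the constant in Theorem~\ref{thm:upper}. The cost is polynomial in $n$ and $d$, and only Gaussian probabilities in at most four dimensions are evaluated.

\section{Conclusion}
\label{sec:conclusion}

A latent Gaussian model of values and masks needs neither ICIN nor known marginals to be identifiable. Dependence between dimensions replaces both. ICIN is a normalization exactly at the isolated dimensions, and elsewhere it constrains the observed law.

\paragraph{Limitations.}
The constant $K$ and the exponent $\kappa$ under (A2) are not explicit. We do not determine the exact rate on the algebraic set where (A3) fails. Singular latent matrices are excluded. Identification relies on the Gaussian copula, and we make no claim under misspecification. The estimator has not been evaluated numerically.

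\paragraph{Future work.}
Open questions include the smallest admissible $K$, the exact rates at singular points, and semiparametric efficiency.

\appendix

\section{Gaussian Orthant Probabilities}
\label{app:tools}

\subsection{Notation and monotonicity}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $Y\sim\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite, let $\Psi(z;\Gamma)=P(Y_j>z_j\text{ for all }j)$. This function is real analytic. Plackett's identity \cite{Plackett} states that
\begin{equation}\label{eq:plackett}
\frac{\partial\Psi}{\partial\Gamma_{jl}}=\frac{\partial^2\Psi}{\partial z_j\partial z_l}>0\qquad(j\ne l).
\end{equation}
The middle term is the density of $(Y_j,Y_l)$ at $(z_j,z_l)$ times the conditional probability of the other constraints. The next lemma is a rank version of the blockwise inversion in \cite{FNB}.

\begin{lemma}\label{lem:tri}
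For $u,u'\in(0,1)$, the map
\[
\theta\mapsto\big(\tau,\,t,\,\gamma,\,\gamma',\,C_\theta(1,1),\,C_\theta(u,1),\,C_\theta(1,u'),\,C_\theta(u,u')\big)
\]
is injective with invertible Jacobian. Given its first four entries, the last four determine $r,a,b,\rho$ successively.
\end{lemma}

\begin{proof}
By \eqref{eq:plackett}, the last four entries have positive derivatives in $r,a,b,\rho$ respectively. None depends on a later member of this list. Each is a function of one principal submatrix, and the values of a single entry that keep this submatrix positive definite form an interval.
\end{proof}

A zero cross block gives $C_\theta(u,u')=pp'uu'$, whatever $\gamma$ and $\gamma'$ are. Comparing with this case yields:
\begin{itemize}
\item[(I)] The product formula holds at $(1,1)$ and $(u,1)$ if and only if $r=a=0$. It holds at all four points of Lemma~\ref{lem:tri} if and only if the cross block is zero.
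\end{itemize}

\subsection{Tails}

The following is a form of the Gaussian tail asymptotics in \cite{HH}. We include a proof because we need the constant and the boundary cases.

\begin{lemma}\label{lem:tail}
Let $(Y_0,\dots,Y_\ell)$ be a centered nondegenerate Gaussian vector, and fix $t_1,\dots,t_\ell$. Let $L=Y_0+\sum_{j\ge1}\lambda_jY_j$ have the least variance $s^2$ among all choices $\lambda_j\ge0$. Put $k=1+\#\{j\ge1:\lambda_j>0\}$ and $m=\sum_{j\ge1}\lambda_jt_j$. Then, for some $c>0$, as $v\to\infty$,
\[
P(Y_0>v,\ Y_1>t_1,\dots,Y_\ell>t_\ell)\sim c\,v^{-k}\exp\Big(-\frac{(v+m)^2}{2s^2}\Big).
\]
If all $\lambda_j>0$, then $c=s^{2k-1}f(t_1,\dots,t_\ell)/(\sqrt{2\pi}\prod_j\lambda_j)$, where $f$ is the density of $(Y_1,\dots,Y_\ell)$. Appending a further variable $Y'$ lowers $s$ if and only if $\Cov(L,Y')<0$.
\end{lemma}

\begin{proof}
The minimization is strictly convex. Its optimality conditions are $d_j:=\Cov(L,Y_j)\ge0$ and $\lambda_jd_j=0$ for $j\ge1$. They give the last assertion, and also $\Cov(L,Y_0)=s^2$.

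Put $\lambda_0=1$, $t_0=0$, $J=\{j\ge0:\lambda_j>0\}$ and $q=v/s^2$. Shifting the mean of $Y$ by $q\Cov(L,Y)$ writes the probability as
\[
e^{-v^2/(2s^2)-qm}\;\mathbb E\Big[e^{-q\sum_{J}\lambda_j(Y_j-t_j)};\ Y_j>t_j\ (j\in J),\ Y_j>t_j-qd_j\ (j\notin J)\Big].
\]
Substitute $Y_j=t_j+y_j/q$ for $j\in J$. By dominated convergence, $q^k$ times the expectation tends to
\[
\frac{f_J(t_J)}{\prod_J\lambda_j}\;P\big(Y_j>t_j\text{ for all }j\notin J\text{ with }d_j=0\ \big|\ Y_J=t_J\big)>0,
\]
where $f_J$ is the density of $Y_J$. If all $\lambda_j>0$, then $L$ is independent of $(Y_1,\dots,Y_\ell)$. In that case $f_J(t_J)=f(t_1,\dots,t_\ell)\varphi(m/s)/s$, which gives the constant.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $h=H_{\tg,\tau}^{-1}\circ H_{\gamma,\tau}$. Then $h(v)/v$ has positive finite limits at $\pm\infty$. If $h$ is affine, then $\gamma=\tg$.
\end{lemma}

\begin{proof}
The tail $P(V>v,M\ge\tau)$ has $(s^2,k)=(1,1)$ if $\gamma\ge0$ and $(s^2,k)=(1-\gamma^2,2)$ if $\gamma<0$. The same holds for $P(-V>v,M\ge\tau)$ with $-\gamma$ in place of $\gamma$. Taking logarithms gives the limits. An affine change of variable preserves $k$ in both tails, so $\gamma$ and $\tg$ are then both positive, both negative or both zero. If they are nonzero, the tail with $k=1$ shows that $h$ has slope one. The other tail gives $\gamma^2=\tg^2$.
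\end{proof}

\subsection{Finitely many levels}

We obtain $K$ from o-minimality, in the manner of \cite{MS}, using two published facts.
\begin{enumerate}
\item There is an o-minimal expansion of the real field with the following closure property \cite{Sp}. If $U\subset\R^\ell$ is definable, open and connected, $F_1,\dots,F_\ell$ are definable $C^1$ functions on $U\times\R$, and a $C^1$ function $f$ satisfies $\partial_jf(x)=F_j(x,f(x))$ on $U$, then $f$ is definable.
\item In an o-minimal structure, the members of a definable family of subsets of $\R$ have a bounded number of connected components \cite[Chapter~3]{vdD}.
\end{enumerate}

\begin{lemma}\label{lem:K}
There is an absolute constant $K$ such that, for all pair parameters $\theta,\tilde\theta$, all $u'\in(0,1]$ and all $\dot\theta\in\R^8$, each of the functions
\[
u\mapsto C_\theta(u,u')-C_{\tilde\theta}(u,u'),\qquad u\mapsto\nabla_\theta C_\theta(u,1)\cdot\dot\theta
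\]
either vanishes on $(0,1)$ or has fewer than $K$ zeros there.
\end{lemma}

\begin{proof}
The exponential function is definable by fact~1. We show by induction on the dimension that $\Psi$ is definable as a function of $z$ and a positive definite correlation matrix. Its domain is open, convex and semialgebraic. The derivative $\partial_{z_j}\Psi$ is $-\varphi(z_j)$ times a lower-dimensional $\Psi$ at semialgebraic arguments, so it is definable. Derivatives of definable functions are definable, so \eqref{eq:plackett} covers the derivatives in the correlations. Fact~1 completes the induction.

It follows that $H$, $H^{-1}$, $C$ and $\nabla_\theta C$ are definable, jointly in all their arguments. By fact~2, the zero sets in question have fewer than $K$ components for some $K$. The functions are analytic on $(0,1)$, so each component is a point unless the function vanishes identically.
\end{proof}

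\section{Identifiability under Unknown Marginals}
\label{app:id}

\subsection{Dependence is necessary}

Suppose two models share $\tau$ and $\nu$, and their matrices differ only in the $\gamma_i$ of isolated dimensions. In both models such an $X_i$ is independent of the rest and has the same marginal law. The other dimensions have the same latent law and, by \eqref{eq:g}, the same functions $g_i$. So the laws of $X$ agree. An isolated dimension forms a diagonal block of $\Sigma$, so every $\gamma_i\in(-1,1)$ is admissible.

\subsection{A dependent mask is sufficient}

In this subsection and the next, $\theta$ and $\tilde\theta$ are pair parameters with the same thresholds. Their latent laws are $P$ and $\tP$, a tilde marks quantities computed under $\tP$, and $h=H_{\tg,\tau}^{-1}\circ H_{\gamma,\tau}$.

\begin{proposition}\label{prop:mask}
If $(r,a)\ne(0,0)$ and $C_\theta(u,1)=C_{\tilde\theta}(u,1)$ for all $u\in(0,1]$, then $\gamma=\tg$.
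\end{proposition}

\begin{proof}
Lemma~\ref{lem:tri} gives $\tilde r=r$, and (I) gives $(r,\tilde a)\ne(0,0)$. Writing $h$ for $h(v)$, we have
\begin{equation}\label{eq:match}
P(V>v,\,M\ge\tau,\,N\in A)=\tP(V>h,\,M\ge\tau,\,N\in A)
\end{equation}
for $A=\R$ and for the half-lines $A=[t,\infty)$ and $A=(-\infty,t)$. The same holds with the inequalities on $V$ reversed. We may thus exchange the models, replace $V$ by $-V$ in both, or replace $(N,t)$ by $(-N,-t)$ in both. Let $s_A,k_A,m_A,c_A$ be the numbers that Lemma~\ref{lem:tail} assigns to the left side of \eqref{eq:match}.

\medskip\noindent\emph{Step 1: $\gamma$ and $\tg$ are both positive, both negative or both zero.}
Otherwise we may assume $\gamma\ge0>\tg$. Put $\tilde s=\sqrt{1-\tg^2}$. Taking logarithms in \eqref{eq:match} with $A=\R$ gives
\[
\frac{v^2}2+\log v=\frac{(h+\tilde m_\R)^2}{2\tilde s^2}+2\log h+O(1),
\]
and so $h=\tilde sv-\tilde m_\R-\tilde s(\log v)/v+O(1/v)$. Insert this in \eqref{eq:match} for a half-line $A$:
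\[
\frac{(v+m_A)^2}{2s_A^2}+k_A\log v
=\frac{(\tilde sv+\tilde m_A-\tilde m_\R)^2}{2\tilde s_A^2}+\Big(\tilde k_A-\frac{\tilde s^2}{\tilde s_A^2}\Big)\log v+O(1).
\]
The coefficients of $v^2$ and $\log v$ yield
\[
\tilde s_A=\tilde s\,s_A,\qquad \tilde k_A=k_A+s_A^{-2}.
\]
If $a\ne0$, one half-line has $s_A<1$, and hence $k_A\ge2$. Then $\tilde k_A>3$, which is impossible with three variables. So $a=0$, and therefore $r\ne0$.

Now $s_A=1$ and $\tilde s_A=\tilde s$ for both half-lines. Under $\tP$, appending $N$ or $-N$ to $(V,M)$ thus leaves $s$ unchanged. Hence $V-\tg M$ is uncorrelated with $N$, that is, $\tilde a=\tg r\neq0$.

If $\gamma>0$, reflect $V$ and exchange the models. The argument that gave $a=0$ now gives $\tilde a=0$, a contradiction. If $\gamma=0$, then $V$ is independent of $(M,N)$ under $P$. By \eqref{eq:match}, the three functions $\tP(-V>v,M\ge\tau,N\in A)$ are then proportional. But the one with $A=\R$ has $s=1$, and one of the others has $s<1$ because $\tilde a\ne0$. This is again a contradiction.

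\medskip
By symmetry it remains to exclude $0<\gamma<\tg$, which we now assume.

\medskip\noindent\emph{Step 2: after reflecting $N$ if needed, $a=\tilde a\ge0$ and $\gamma\ge ar$.}
By \eqref{eq:plackett}, $h>v$. Let $D(v)=P(V>v,M<\tau)$. This tail has $s^2=1-\gamma^2$, so $\tilde D(h)\le\tilde D(v)=o(D(v))$. Equation \eqref{eq:match} with $A=\R$ gives
\begin{equation}\label{eq:gap}
P(v<V\le h)=D(v)-\tilde D(h)\sim D(v).
\end{equation}
We have $D(v)=o(P(V>v))$ and $P(V>h)\le e^{-v(h-v)}P(V>v)$. Hence $v(h-v)\to0$. Replacing $h$ by $v$ therefore does not change the asymptotics of Lemma~\ref{lem:tail}, and $s_A,k_A,m_A,c_A$ are the same in both models.

Reflect $N$ so that $a\ge0$. If $a=0$, then $\tilde s_A=s_A=1$ for both half-lines, so $\tilde a=0$ and the claim holds. Let $a>0$ and $A=(-\infty,t)$. Then $\tilde s_A=s_A<1$, so $\tilde a>0$. Write the minimizer as $L=V+\lambda_1M-\lambda_2N$. In both models $\lambda_2>0$, since adding a positive multiple of $M$ alone increases the variance.

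Suppose $k_A=3$. Then $L$ is uncorrelated with $M$ and $N$, so
\[
1-s_A^2=\lambda_1^2+\lambda_2^2-2r\lambda_1\lambda_2,\qquad \gamma=r\lambda_2-\lambda_1,
\]
and likewise under $\tP$. Equality of $s_A$ and $c_A$ shows that the models share $\lambda_1\lambda_2$. By the first equation they share $\lambda_1^2+\lambda_2^2$. By the second, $\lambda_2>\lambda_1$ in both. So $\lambda=\tilde\lambda$ and $\gamma=\tg$, contrary to assumption.

Hence $k_A=2$ and $L=V-aN$. Then $1-a^2=1-\tilde a^2$, so $a=\tilde a$. The optimality condition $\Cov(L,M)\ge0$ reads $\gamma\ge ar$.

\medskip\noindent\emph{Step 3: the masked tails are incompatible.}
Let
\[
E(v)=P(V>v,\,M<\tau,\,N<t),\qquad \pi(v)=P(N<t\mid V=v).
\]
By Step~2, $(V,N)$ has the same law in both models. So \eqref{eq:match} with $A=(-\infty,t)$ becomes $E(v)-\tilde E(h)=P(v<V\le h,\,N<t)$. Since $(\log\pi)'(v)=O(v)$ and $v(h-v)\to0$, \eqref{eq:gap} gives
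\begin{equation}\label{eq:key}
E(v)-\tilde E(h)\sim\pi(v)D(v).
\end{equation}
We show that this is impossible. Put $\alpha=\gamma/\sqrt{1-\gamma^2}$ and $\beta=a/\sqrt{1-a^2}$, and let $\omega$ be the correlation of $M$ and $N$ given $V$ under $P$.

\emph{Case $a=0$.} Here $\pi$ is a constant in $(0,1)$, and $\tilde E(h)\le\tilde D(h)=o(D(v))$. So $E$ and $D-E$ both have the order of $D$. But $\Cov(V-\gamma M,N)=-\gamma r\neq0$, so one of them has a smaller $s$ than $D$.

\emph{Case $a>0$, $\omega\le0$.} Let $\psi(z)=\varphi(z)P(M<\tau\mid V=z)$. Then $D(v)=\int_v^\infty\psi$, and \eqref{eq:plackett} applied given $V$ shows $E(v)\le\int_v^\infty\psi\pi$. The logarithmic derivatives of $\psi$ and $\psi\pi$ are asymptotic to $-(1+\alpha^2)z$ and $-(1+\alpha^2+\beta^2)z$. Therefore
\[
\limsup_{v\to\infty}\frac{E(v)}{\pi(v)D(v)}\le\frac{1+\alpha^2}{1+\alpha^2+\beta^2}<1.
\]
This contradicts \eqref{eq:key}, because $\tilde E\ge0$.

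\emph{Case $a>0$, $\omega>0$.} The tail $E$ has $s_E^2=\min_{\lambda\ge0}\Var(V-\lambda_1M-\lambda_2N)$. With $\xi_1=\lambda_1\sqrt{1-\gamma^2}$ and $\xi_2=\lambda_2\sqrt{1-a^2}$, the variance is
\[
(1-\alpha\xi_1-\beta\xi_2)^2+\xi_1^2+\xi_2^2+2\omega\xi_1\xi_2.
\]
Without the last term, the minimum is $1/(1+\alpha^2+\beta^2)$, attained only at a point with $\xi_1\xi_2>0$. Thus $s_E^{-2}<1+\alpha^2+\beta^2$. Since $\log(\pi D)\sim-(1+\alpha^2+\beta^2)v^2/2$, we get $\pi D=o(E)$.

We claim that $\tilde s_E<s_E$. If the minimizer under $P$ has $\lambda_1>0$, its variance under $\tP$ is smaller by $2\lambda_1(\tg-\gamma)$. Otherwise the minimizer is $V-aN$. Under $\tP$ it has the same variance, and its covariance with $-M$ is $ar-\tg<0$, so appending $-M$ lowers $s$. This proves the claim. It follows that $\tilde E(h)\le\tilde E(v)=o(E(v))$. The left side of \eqref{eq:key} is then asymptotic to $E$ and the right side is $o(E)$, a contradiction.
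\end{proof}

\subsection{A dependent value is sufficient}

\begin{proposition}\label{prop:value}
If $r=a=0$, $(b,\rho)\ne(0,0)$ and $C_\theta=C_{\tilde\theta}$ on $(0,1]^2$, then $\gamma=\tg$.
\end{proposition}

\begin{proof}
By (I), $\tilde\theta$ satisfies the same hypotheses. There is nothing to prove if $\gamma=\tg=0$, so by symmetry let $\gamma\ne0$. Put $h_2=H_{\tg',t}^{-1}\circ H_{\gamma',t}$. Differentiating $C_\theta=C_{\tilde\theta}$ in $u$, and taking complements in $W$ for the lower sign, gives
\begin{equation}\label{eq:cond}
P(\pm W>w,\,N\ge t\mid V=v,\,M\ge\tau)=\tP\big(\pm W>\pm h_2(\pm w),\,N\ge t\mid V=h(v),\,M\ge\tau\big).
\end{equation}
Fix $v$. Apply Lemma~\ref{lem:tail} to $(\pm(W-\rho V),\,M-\gamma V,\,N)$, which is independent of $V$, at level $w\mp\rho v$ and thresholds $\tau-\gamma v$ and $t$. The last two variables are uncorrelated, so $\lambda_1=\max(0,\mp b_0)$ with $b_0=(b-\gamma\rho)/(1-\gamma^2)$. As $w\to\infty$, the logarithm of the left side of \eqref{eq:cond} is
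\[
-\frac{(w-B_\pm v+m_\pm)^2}{2s_\pm^2}-k_\pm\log w+O(1),\qquad B_\pm=\pm\rho+\gamma\max(0,\mp b_0),
\]
where $s_\pm,k_\pm,m_\pm$ do not depend on $v$. The right side has an expansion of the same form.

Subtract the expansions at $v=0$, divide by $w$, and let $w\to\infty$. By Lemma~\ref{lem:affine} applied to $h_2$, there are constants $B'_\pm$ with
\[
B_\pm v=B'_\pm\,(h(v)-h(0))\qquad\text{for all }v.
\]
Now $B_++B_-=\gamma|b_0|$. If both $B_\pm$ vanished, we would get $b_0=0$, then $\rho=0$, then $b=0$. So one of them is nonzero and $h$ is affine. Lemma~\ref{lem:affine} gives $\gamma=\tg$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:id} and Corollary~\ref{cor:zig}}

Take $K$ from Lemma~\ref{lem:K}, and let two models give the same law of $X$. They share $\tau$ and $\nu$. The range of each $S_i$ on $[-\infty,\infty)$ contains $1$ and at least $K$ points of $(0,1)$. By \eqref{eq:obs}, for every pair, $C_\theta$ and $C_{\tilde\theta}$ agree on the product of the two ranges. Lemma~\ref{lem:K}, applied first in $u$ and then, with the dimensions exchanged, in $u'$, shows that they agree on $(0,1]^2$.

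If the cross block of $\theta$ is zero, so is that of $\tilde\theta$, by (I). Otherwise Proposition~\ref{prop:mask} or~\ref{prop:value} applies to $(i,j)$, and one of them applies to $(j,i)$. So $\gamma_i=\tg_i$ and $\gamma_j=\tg_j$, and Lemma~\ref{lem:tri} gives $\theta=\tilde\theta$. Every non-isolated dimension belongs to such a pair, and \eqref{eq:g} then determines $g_i$. The converse was shown at the start of this appendix, and the last sentence of the theorem follows from (I).

For two ZIG models with the same law, $g_i$ and $\tilde g_i$ are affine. By \eqref{eq:g}, so is $h=\tilde g_i^{-1}\circ g_i$. Lemma~\ref{lem:affine} gives $\gamma_i=\tg_i$, and hence $g_i=\tilde g_i$, for every $i$. The theorem identifies the other entries of $\Sigma$. \qed

\section{Proofs of the Error Bounds}
\label{app:est}

\subsection{First-order identifiability}

Put $x=x(v)=(\gamma v-\tau)/\sqrt{1-\gamma^2}$, so that $P(M\ge\tau\mid V=v)=\Phi(x)$. By \eqref{eq:plackett}, the point $v=H^{-1}_{\gamma,\tau}(u)$ moves with $\gamma$ according to
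\begin{equation}\label{eq:vdot}
\frac{\partial v}{\partial\gamma}=\frac{\varphi(x)}{\sqrt{1-\gamma^2}\,\Phi(x)}.
\end{equation}

\begin{proposition}\label{prop:jac}
If $r\neq\gamma a$ and $(\gamma,a)\ne(0,0)$, then $\partial_\gamma C_\theta(\cdot,1)$ and $\partial_aC_\theta(\cdot,1)$ are linearly independent on $(0,1)$.
\end{proposition}

\begin{proof}
Define $\alpha,\beta,\omega$ as in Step~3 above. Then $\omega\ne0$ and $(\alpha,\beta)\ne(0,0)$. Put
\[
c=\sqrt{1-\omega^2}\in(0,1),\qquad y=\frac{av-t}{\sqrt{1-a^2}},\qquad w=\frac{y-\omega x}{c},\qquad z=\frac{x-\omega y}{c}.
\]
Let $\Phi_2(\cdot,\cdot;\omega)$ be the standard bivariate normal distribution function. From \eqref{eq:plackett} and \eqref{eq:vdot},
\[
\partial_aC_\theta(u,1)=\frac{\varphi(v)\varphi(y)\Phi(z)}{\sqrt{1-a^2}},\qquad
\partial_\gamma C_\theta(u,1)=-\frac{\varphi(v)\varphi(x)}{\sqrt{1-\gamma^2}}\cdot\frac{\Phi_2(x,y;\omega)-\Phi(x)\Phi(w)}{\Phi(x)}.
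\]
Start from $\Phi_2(x,y;\omega)=\int_0^\infty\varphi(x-\xi)\Phi(w+\omega\xi/c)\,d\xi$, and substitute $\xi=t_1+ct_2$. Since $cx-\omega w=z$,
\begin{align*}
\Phi_2(x,y;\omega)-\Phi(x)\Phi(w)
&=\omega\int_0^\infty\!\!\int_0^\infty\varphi(x-t_1-ct_2)\,\varphi(w+\omega t_2)\,dt_1\,dt_2\\
&=\omega\,\varphi(x)\varphi(w)\,R(x)R(z)\,\Lambda(x,z).
\end{align*}
Here $R=\Phi/\varphi$ and $\Lambda(x,z)=\mathbb E\,e^{-cT_1T_2}$, where $T_1,T_2$ are independent $\mathcal N(x,1)$ and $\mathcal N(z,1)$ variables conditioned to be positive. As $\varphi(x)\varphi(w)=\varphi(y)\varphi(z)$, we obtain
\[
\frac{\partial_\gamma C_\theta(u,1)}{\partial_aC_\theta(u,1)}=-\omega\sqrt{\frac{1-a^2}{1-\gamma^2}}\;\Lambda(x,z).
\]
It remains to show that $\Lambda(x(v),z(v))$ is not constant.

The slopes of $x$ and $z$ in $v$ are $\alpha$ and $(\alpha-\omega\beta)/c$, which are not both zero. By the monotone likelihood ratio of $T_1$ and $T_2$, the function $\Lambda$ is strictly decreasing in each argument. So we are done unless $z=-qx+z_0$ for some $q>0$. Suppose $\Lambda$ is constant on such a line.

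We have $\Lambda=\mathbb E\,R(z-cT_1)/R(z)$, and $R(-\xi)=\xi^{-1}+O(\xi^{-3})$ as $\xi\to\infty$. As $x\to\infty$, also $\mathbb E(T_1-x)=O(1/x)$ and $\mathbb E(T_1-x)^2=O(1)$. A Taylor expansion gives
\[
\Lambda=\frac{|z|}{|z|+cx}+O(x^{-2})\longrightarrow\frac{q}{q+c}.
\]
By the symmetry of $\Lambda$, the limit as $x\to-\infty$ is $1/(1+cq)$. Equality of the limits forces $q=1$, and the constant is $1/(1+c)$. The term of order $1/x$ in the display is then $-cz_0/((1+c)^2x)$, so $z_0=0$.

The line therefore passes through the origin. Write $c=\cos\chi$ with $0<\chi<\pi/2$. Integrating a planar Gaussian over a cone of angle $\chi$ gives
\[
\Lambda(0,0)=\frac{2\chi}{\pi\sin\chi}>\frac{\tan(\chi/2)}{\sin\chi}=\frac1{1+c},
\]
where the inequality is the strict convexity of $\tan(\chi/2)$ on $[0,\pi/2]$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Below, $C_0$ denotes constants depending only on $\delta$ and $\eta$. Let $\theta_0$ be the true parameter of the pair $(i,j)$. Define $\Delta^0_{ij}$ like $\Delta_{ij}$, but with population quantities, so that $\Delta^0_{ij}(\theta_0)=0$.

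\paragraph{Stability.}
For all $\theta\in\Theta_\delta$ we claim that
\begin{align}
\|\theta-\theta_0\|&\le C_0\big(\Delta^0_{ij}(\theta)+|\gamma(\theta)-\gamma_i|+|\gamma'(\theta)-\gamma_j|\big)&&\text{for every pair},\label{eq:s1}\\
|\gamma(\theta)-\gamma_i|&\le C_0\,\Delta^0_{ij}(\theta)&&\text{if $(i,j)$ is as in (A3)},\label{eq:s2}\\
|\gamma(\theta)-\gamma_i|&\le C_0\,\Delta^0_{ij}(\theta)^{2\kappa}&&\text{if $(i,j)$ is as in (A2)},\label{eq:s3}
\end{align}
for some $\kappa\in(0,1/2]$ depending only on $\delta$ and $\eta$.

Let $\mathbf u$ consist of the two grids of $K$ levels in (A1). It ranges over a compact set. Let $T(\theta,\mathbf u)$ list $p(\theta)$, $p'(\theta)$ and the values of $C_\theta$ on the product of the grids, each augmented by $1$. Then $T$ is analytic, and $\|T(\theta,\mathbf u)-T(\theta_0,\mathbf u)\|_\infty\le\Delta^0_{ij}(\theta)$.

We use a compactness principle. Let $F$ be $C^1$, and let $\theta,\theta_0,\mathbf u$ range over compact sets. Suppose that $F(\theta,\mathbf u)=F(\theta_0,\mathbf u)$ forces $\theta=\theta_0$, and that $\nabla_\theta F(\theta_0,\mathbf u)$ is injective. Then $\|\theta-\theta_0\|\le C_0\|F(\theta,\mathbf u)-F(\theta_0,\mathbf u)\|$. Indeed, along a convergent sequence of counterexamples, $\theta$ and $\theta_0$ would have the same limit. Their normalized differences would then accumulate at a null vector of the Jacobian.

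Applied to the map of Lemma~\ref{lem:tri}, the principle gives \eqref{eq:s1}. For \eqref{eq:s2}, apply it to $p$, $p'$ and the entries $C_\theta(u,1)$ of $T$, viewed as functions of $(\tau,t,r,\gamma,a)$. The first hypothesis follows from Lemma~\ref{lem:K}, Proposition~\ref{prop:mask} and Lemma~\ref{lem:tri}. For the second, the entries $p,p',C_\theta(1,1)$ force a null vector to have $\dot\tau=\dot t=\dot r=0$. Lemma~\ref{lem:K} and Proposition~\ref{prop:jac} then give $\dot\gamma=\dot a=0$.

For \eqref{eq:s3} we use the \L ojasiewicz inequality \cite[Theorem~6.4]{BM}. If $f_1,f_2$ are analytic near a compact semialgebraic set, and $f_1=0$ implies $f_2=0$ on that set, then $|f_2|$ is bounded there by a constant times a positive power of $|f_1|$. On the set of admissible $(\theta,\theta_0,\mathbf u)$, take $f_1=\|T(\theta,\mathbf u)-T(\theta_0,\mathbf u)\|_2^2$ and $f_2=\gamma(\theta)-\gamma(\theta_0)$. The implication was shown in the proof of Theorem~\ref{thm:id}.

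\paragraph{Sampling error.}
For each pair, the events $\{X_i>x,X_i\neq0\}$ and $\{X_i>x,X_j>x',X_iX_j\ne0\}$ form a class of bounded VC dimension. Apply the uniform deviation inequality for VC classes and a union bound over pairs. With probability at least $1-\zeta$, all their empirical frequencies are accurate to within $\epsilon_n=C_0\sqrt{\log(d/\zeta)/n}$. On this event $\|\hat S_i-S_i\|_\infty\le2\epsilon_n/\delta$. The Lipschitz property of $C_\theta$ gives
\[
|\Delta_{ij}(\theta)-\Delta^0_{ij}(\theta)|\le e_n:=7\epsilon_n/\delta\qquad\text{for all }i,j,\theta.
\]

\paragraph{The two stages.}
The first criterion is at most $e_n$ at $z=\gamma_i$. So for every $j$ there is a $\theta\in\Theta_\delta$ with $\Delta^0_{ij}(\theta)\le2e_n$ and $|\gamma(\theta)-\hat\gamma_i|\le e_n$. Choosing $j$ as in (A2) or (A3) and using \eqref{eq:s3} or \eqref{eq:s2}, we get
\[
e_\gamma:=\max_i|\hat\gamma_i-\gamma_i|\le e_n+C_0e_n^{2\kappa},
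\]
with $\kappa=1/2$ under (A3). The second criterion is at most $e_n+2e_\gamma$ at $\theta_0$. So the sum in \eqref{eq:s1} is at most $2e_n+4e_\gamma$ at $\hat\theta_{ij}$. This proves the theorem when $e_n\le1$. Otherwise the bound holds because the error is at most $2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We expand a root density to third order, as in the parametric lower bound of \cite{Song}. Write $(V,M)=(V_i,M_i)$, and let $Y$ collect the latents of the other dimensions. For small $|\epsilon|$, put $U=H_{\gamma+\epsilon,\tau}(V)$ and $v_\epsilon(u)=H^{-1}_{\gamma+\epsilon,\tau}(u)$. Consider the experiment that reveals $Y$, whether $M\ge\tau$, and, if so, $U$. By \eqref{eq:g}, $X$ is a function of these data that does not depend on $\epsilon$. It suffices to bound the Hellinger distance in this experiment.

The law of $(M,Y)$ does not depend on $\epsilon$, so the event $M<\tau$ contributes nothing. On $M\ge\tau$, the density of $(U,Y)$ is
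\[
f_\epsilon(u,y)=f_Y(y)\,\partial_uF_\epsilon(u,y),\qquad F_\epsilon(u,y)=P(V>v_\epsilon(u),\,M\ge\tau\mid Y=y),
\]
where the probability is computed in the model with $\gamma+\epsilon$. Given $Y$, the parameter $\epsilon$ changes only the covariance of $V$ and $M$, and does so at unit speed. By \eqref{eq:plackett}, with $v=v_\epsilon(u)$,
\[
\partial_\epsilon F_\epsilon=f_{V\mid Y}(v\mid y)\Big[f_{M\mid V,Y}(\tau\mid v,y)-\partial_\epsilon v_\epsilon\cdot P(M\ge\tau\mid V=v,Y=y)\Big].
\]
Equation \eqref{eq:vdot} says that $\partial_\epsilon v_\epsilon=f_{M\mid V}(\tau\mid v)/P(M\ge\tau\mid V=v)$. At $\epsilon=0$, self-masking makes the bracket vanish. Hence $\partial_\epsilon f_\epsilon=0$ at $\epsilon=0$, for all $(u,y)$.

Explicitly, again with $v=v_\epsilon(u)$,
\[
f_\epsilon(u,y)=p_i\,f_{Y\mid V}(y\mid v)\,\frac{\Phi(\ell_\epsilon(v,y))}{\Phi(x_\epsilon(v))},
\]
where $\ell_\epsilon$ and $x_\epsilon$ are affine with coefficients smooth in $\epsilon$. The function $\varphi/\Phi$ grows at most linearly and has derivative $-(\varphi/\Phi)(x+\varphi/\Phi)$, so all its derivatives grow at most polynomially. By \eqref{eq:vdot}, the first three $\epsilon$-derivatives of $\log f_\epsilon$ are therefore bounded by a fixed polynomial in $|v_\epsilon(u)|+\|y\|$. Thus $\|\partial_\epsilon^3\sqrt{f_\epsilon}\|_{L^2}^2$ is bounded by moments of the Gaussian vector $(V,Y)$, uniformly for small $|\epsilon|$.

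Since the first derivative vanishes at zero, Taylor's formula gives, for $\epsilon>0$,
\[
\sqrt{f_\epsilon}-\sqrt{f_{-\epsilon}}=\frac12\int_{-\epsilon}^{\epsilon}(\epsilon-|\xi|)^2\,\partial_\xi^3\sqrt{f_\xi}\,d\xi.
\]
By Minkowski's inequality, its $L^2$ norm is $O(\epsilon^3)$. The total variation distance between the two $n$-sample laws is then $O(\sqrt n\,\epsilon^3)$, which is at most $1/2$ for $\epsilon=cn^{-1/6}$ and small $c$. The two values of $\gamma_i$ differ by $2\epsilon$, so Le Cam's two-point bound completes the proof. \qed

\end{document}
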